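\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\newcommand{\msP}{\mathsf{P}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbN}{\mathbb{N}}
\newcommand{\mbK}{\mathbb{K}}
\newcommand{\mfm}{\mathfrak{m}}

\begin{document}

\title[Quasianalytic Latent Structure Models]
{Uniform Low Rank and Convergence of Estimators\\
in Quasianalytic Latent Structure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every matrix sampled from a quasianalytic kernel on a
compact set, with rows and columns rescaled at will, is within any
prescribed relative error of a matrix of bounded rank. For analytic
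kernels with a $d$-dimensional row variable, the singular values satisfy
$s_k\le Ce^{-ck^{1/d}}s_1$. We apply this to latent structure models with
compact finite-dimensional sets of traits and item parameters. If the
response probabilities are positive, joint maximum likelihood for $N$
individuals and $J$ unknown items has total squared error $O(N+J)$. If
the items are known, Kakutani's divergence condition implies consistent
estimation of the mixing distribution. We work in Denjoy--Carleman
classes and in classes of smooth functions locally definable in an
o-minimal structure. The low-rank property and each of its two
consequences hold throughout such a class if and only if the class is
quasianalytic.
\end{abstract}

\maketitle

\section{Introduction}

A latent structure model describes an individual by a trait $g$, and a
categorical measurement, or {\em item}, by a parameter $x$. Given these,
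the outcomes are independent, and outcome $l$ has probability
$F_l(g,x)$. In linear latent structure (LLS) analysis, $F$ is linear in
$g$. Kovtun, Yashin and Akushevich (2005) studied an infinite sequence of
known linear items. They showed that the law of the posterior mean of the
trait converges to the mixing distribution, for every mixing
distribution, exactly when the distributions being mixed are pairwise
orthogonal.

Most response functions in use are nonlinear, and the items usually have
to be estimated together with the traits. Section 6.2 of that article
suggests that compactness and continuity could replace linearity.
However, examples from signal detection show that pairwise orthogonality
does not suffice in general (Lev, Peled and Peres, 2015). Which nonlinear
models, then, behave like linear ones? Do they still do so when the items
are unknown?

We answer both questions for smooth models with compact
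finite-dimensional parameter sets and a fixed number of categories. In
the two standard scales of smoothness classes recalled in section
\ref{subsec:Classes}, the dividing line is {\em quasianalyticity}. In a
quasianalytic class the following holds, with no assumptions of
identifiability, nondegenerate information or regular design.
\begin{itemize}
\item If $F$ is known and positive, the joint maximum likelihood
estimator for $N$ individuals and $J$ unknown items estimates the table
of response probabilities with total squared error $O(N+J)$.
\item Principal component analysis, which does not use $F$, recovers the
variation between individuals whenever its total sum of squares is large
compared with $N+J$.
\item If the items are known and Kakutani's series diverges for every
pair of traits, then every trait is recovered almost surely, and the
estimator of the mixing distribution converges.
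\end{itemize}
In every class that is not quasianalytic, all three statements fail. The
positive results cover the multidimensional logistic, normal ogive,
guessing and noncompensatory models with bounded parameters, since these
are analytic.

Everything rests on one fact about matrices. Let $H(u,v)$ be a kernel from
a quasianalytic class, on a product of compact sets. Then all matrices
$(a_ib_jH(u_i,v_j))$, with arbitrary points and arbitrary real
multipliers, are within a prescribed {\em relative} error of matrices of
bounded rank (lemma \ref{lm:LowRank}). For analytic kernels we also
obtain the rate (theorem \ref{th:Analytic}).

Low-rank approximation of smooth kernels is classical when the error is
measured against the size of the kernel on its whole domain; see Little
and Reade (1984), Belkin (2018), Udell and Townsend (2019) and Webb
(2025). Such bounds give no relative accuracy for a matrix whose entries
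nearly vanish, and the difference of two nearly equivalent fitted models
is such a matrix. Barthelm\'e and Usevich (2021) analyze one particular
degeneration, with a fixed number of points. Our bound is uniform over
all degenerations and all sizes.

The rate $N+J$ was known for models in which a link function turns the
table into a matrix of bounded rank (Chen, Li and Zhang, 2020). General
methods lose logarithmic factors. This is so for singular value
thresholding (Chatterjee, 2015) in the bounds of Xu (2018) for analytic
kernels, and a logarithm is unavoidable over H\"older classes (Gao, Lu
and Zhou, 2015). For our question no unbounded factor can be tolerated,
because Kakutani's series may diverge arbitrarily slowly. The same
difficulty appears in nonlinear regression, where Wu (1981) proved that
divergence is necessary for consistency and needed further conditions
for sufficiency.

Section \ref{sec:Preliminaries} collects the known results that we use.
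Section \ref{sec:Problem} defines the models and the estimators. The main
theorem is stated in section \ref{sec:Main} and reduced there to the
lemmas of section \ref{sec:Lemmas}. The last section discusses
consequences and limitations.

\section{Preliminaries}
\label{sec:Preliminaries}

\subsection{Matrices and kernels}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius
norm of a matrix. The singular values of $A$ are
$s_1(A)\ge s_2(A)\ge\dots$, and
\[
t_k(A)=\Bigl(\sum_{i>k}s_i(A)^2\Bigr)^{1/2}
\]
is the distance from $A$ to the matrices of rank at most $k$. Positive
constants $C,c$ may change from line to line. They depend on the kernel
or model, but never on the size of a matrix or on the chosen points.

A {\em sample matrix} of a kernel $H:U\times V\to\mbR$ is a finite matrix
\[
A_{ij}=a_ib_jH(u_i,v_j),\qquad u_i\in U,\quad v_j\in V,\quad
a_i,b_j\in\mbR .
\]
Points may be repeated. We say that $H$ has {\em uniformly low rank} if
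for every $\delta>0$ there is $k$ such that $t_k(A)\le\delta\|A\|$ for
all its sample matrices. Taking $\delta=1/2$, we then have
\begin{equation}
\label{eq:Stable}
\|A\|^2\le R\,s_1(A)^2
\end{equation}
with a constant $R$.

Suppose that $U$ and $V$ are partitioned into finitely many pieces.
Approximating each block separately shows that $H$ has uniformly low rank
if its restriction to each product of pieces does.

\subsection{Smoothness classes}
\label{subsec:Classes}

A {\em smoothness class} $\mcC$ is a class of $C^\infty$ functions on
open subsets of Euclidean spaces, of one of two kinds.

The first kind is a {\em Denjoy--Carleman class}. Fix a log-convex
sequence $1=M_0\le M_1\le\dots$. A function belongs to $\mcC$ if, on every
compact subset of its domain,
$|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for some
$C$ and all $\alpha$. The choice $M_k=1$ gives the analytic functions.

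For the second kind, fix an {\em o-minimal structure}. This is an
expansion of the real field in which every definable subset of the line
is a finite union of points and intervals. A smooth function belongs to
$\mcC$ if it is locally definable, that is, if its restrictions to
compact boxes are definable. The structure is {\em polynomially bounded}
if every definable function of one variable is $O(t^n)$ at infinity for
some $n$. In that case every definable germ at $0+$ is either zero or
asymptotic to $at^\lambda$, with $a\ne0$ and $\lambda\in\mbR$ (Miller,
1994). In any o-minimal structure, a definable family of nonempty sets
has a definable choice function (van den Dries, 1998, Chapter 6).

Both kinds of classes contain the constants and are closed under sums,
products and affine substitutions. A class is {\em quasianalytic} if each
of its members that has zero Taylor series at a point vanishes near that
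point. The following proposition assembles known results.

\begin{proposition}
\label{pr:Dichotomy}
Let $\mcC$ be a smoothness class. If $\mcC$ is quasianalytic, its members
are locally definable in a polynomially bounded o-minimal structure.
Otherwise $\mcC$ contains a function $\psi$ on $\mbR$ with $\psi(t)=0$
for $t\le0$ and $\psi(t)>0$ for $t>0$.
\end{proposition}

\begin{proof}
For quasianalytic Denjoy--Carleman classes, this is the theorem of Rolin,
Speissegger and Wilkie (2003). Any other Denjoy--Carleman class contains
a compactly supported function $f\ne0$ (H\"ormander, 1990, \S1.3). We
take for $\psi$ a translate of $\int_{-\infty}^tf^2$.

The class of a polynomially bounded o-minimal structure is quasianalytic
(Miller, 1995). Any other o-minimal structure defines the exponential
function on $\mbR$ (Miller, 1994), and we take $\psi(t)=e^{-1/t}$ for
$t>0$.
\end{proof}

\subsection{Probabilistic tools}
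\label{subsec:Tools}

A pseudometric space has {\em doubling constant} $D$ if each of its balls
is covered by $D$ balls of half the radius. We use three standard facts.

\begin{enumerate}
\item[(T1)] Consider a family $\{\msP_g\}$ of product measures with
finitely many factors. Let $\rho(g,g')^2$ be the sum of the squared
Hellinger distances between the factors. If $\rho$ has doubling constant
$D$, there is an estimator $\hat g$ with
$\sup_g\Expec_g\rho(\hat g,g)^2\le C(D)$. The bound depends only on $D$
(Le Cam, 1986, Chapter 16; Birg\'e, 2006).

\item[(T2)] Let $Z$ be a continuous process on a space with doubling
constant $D$. Suppose that the sub-Gaussian norm of each increment is at
most the distance, and that $Z$ vanishes at the center of a ball of
radius $r$. Then its supremum over that ball exceeds
$Cr(\sqrt{\log D}+t)$ with probability at most $2e^{-t^2}$. This is
Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

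\item[(T3)] An $N\times J$ matrix with independent centered entries
bounded by $1$ has $s_1\le C\sqrt{N+J}$ with probability at least
$1-2e^{-(N+J)}$ (Vershynin, 2018, Theorem 4.4.5).
\end{enumerate}

\section{The problem}
\label{sec:Problem}

A {\em $\mcC$-model} consists of two compact subsets $Q$ and $\Xi$ of
Euclidean spaces, and functions $F_1,\dots,F_L$ of class $\mcC$ on a
neighborhood of $Q\times\Xi$. On $Q\times\Xi$ these functions are
nonnegative and sum to $1$. The model is {\em positive} if they have no
zeros there. Points of $Q$ are traits and points of $\Xi$ are items. An
LLS model with at most $L$ categories per item is the analytic model
$F_l(g,x)=\sum_kg_kx_{kl}$.

We first consider unknown items. A {\em survey} consists of traits
$g_1,\dots,g_N$ and items $x_1,\dots,x_J$. Its {\em table} is the
$N\times JL$ matrix
\[
B_{i,(j,l)}=F_l(g_i,x_j).
\]
We observe independent outcomes $X_{ij}$ with
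$\msP(X_{ij}=l)=B_{i,(j,l)}$. A {\em joint maximum likelihood estimator}
$\hat B$ is the table of any survey that maximizes the likelihood over
$Q^N\times\Xi^J$.

The second estimator fits a linear structure, whatever the true model.
Let $Y$ be the matrix of indicators of the events $X_{ij}=l$, so that
$\Expec Y=B$. Let $\Pi$ subtract the average row from each row of a
matrix. Thus $\Pi B$ describes the variation between individuals.
Applying (T3) to each $l$, we fix a constant $C_L$ such that, for
$\tau=C_L\sqrt{N+J}$,
\begin{equation}
\label{eq:Noise}
\msP\bigl(s_1(Y-B)>\tau/2\bigr)\le2Le^{-(N+J)} .
\end{equation}
The {\em principal component estimator} $\hat A$ of $\Pi B$ keeps those
terms of the singular value decomposition of $\Pi Y$ whose singular
values exceed $\tau$.

Next we consider one individual and a sequence of known items
$x_1,x_2,\dots$. Put $\beta_{jl}(g)=F_l(g,x_j)$, and let $\msP_g$ be the
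corresponding independent distribution of $X_1,X_2,\dots$. For any set
of these items, define
\[
\rho(g,g')^2=\sum_j\sum_l
\Bigl(\sqrt{\beta_{jl}(g)}-\sqrt{\beta_{jl}(g')}\Bigr)^2 .
\]
The sequence is {\em separating} if the sum over all items diverges
whenever $g\ne g'$. This is equivalent to pairwise orthogonality of the
$\msP_g$ for positive models (Kakutani, 1948) and for LLS models with
convex $Q$ (Kovtun, Yashin and Akushevich, 2005). The partial sums are
continuous and increasing. By compactness, they diverge uniformly on each
set $\{|g-g'|\ge\varepsilon\}$.

Let the trait $G$ have distribution $\mu$, and let the outcomes have
distribution $\msP_G$ given $G$. Write $\mcF^n=\sigma(X_1,\dots,X_n)$ and
$\mcF^\infty=\sigma(X_1,X_2,\dots)$. Following Kovtun, Yashin and
Akushevich, let $\hat\mu_n$ be the distribution of
$\Expec(G\mid\mcF^n)$.

\begin{proposition}
\label{pr:Measurable}
The measures $\hat\mu_n$ converge weakly to $\mu$ if and only if $G$
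coincides almost surely with an $\mcF^\infty$-measurable variable.
\end{proposition}

\begin{proof}
By martingale convergence, $\hat\mu_n$ converges to the distribution of
$e=\Expec(G\mid\mcF^\infty)$. Since
$\Expec|G|^2-\Expec|e|^2=\Expec|G-e|^2$, this distribution equals $\mu$
exactly when $G=e$ almost surely.
\end{proof}

Taking $\mu$ with two atoms shows that pairwise orthogonality is
necessary if convergence is to hold for every $\mu$.

\section{Main theorem}
\label{sec:Main}

The theorem lists seven properties of a smoothness class. The first two
concern functions only. Properties (\ref{it:PCA}) and (\ref{it:JML})
concern unknown items, and the last three concern known items. Zero
probabilities are allowed everywhere except in (\ref{it:JML}).

\begin{theorem}
\label{th:Main}
For a smoothness class $\mcC$ of either kind, the following are
equivalent.
\begin{enumerate}
\item \label{it:QA}
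$\mcC$ is quasianalytic.

\item \label{it:Rank}
If $U,V$ are compact and $H$ is of class $\mcC$ near $U\times V$, then
$H$ has uniformly low rank on $U\times V$.

\item \label{it:PCA}
In every $\mcC$-model, $\|\hat A-\Pi B\|/\|\Pi B\|\to0$ in probability
along every sequence of surveys with $\|\Pi B\|^2/(N+J)\to\infty$.

\item \label{it:JML}
For every positive $\mcC$-model there is $C$ such that, for all $N,J$,
all surveys and every joint maximum likelihood estimator,
\[
\Expec\|\hat B-B\|^2\le C(N+J).
\]

\item \label{it:Known}
For every $\mcC$-model there is $C$ such that every finite list of known
items admits an estimator with
$\sup_{g\in Q}\Expec_g\rho(\hat g,g)^2\le C$.

\item \label{it:Tail}
For every $\mcC$-model and every separating sequence, there is a tail
measurable statistic $\varphi$ with $\msP_g(\varphi=g)=1$ for all
$g\in Q$.

\item \label{it:Mixing}
For every $\mcC$-model, every separating sequence and every probability
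measure $\mu$ on $Q$, the measures $\hat\mu_n$ converge weakly to $\mu$.
\end{enumerate}
\end{theorem}

For analytic kernels, property (\ref{it:Rank}) has a quantitative form.
It is proved in section \ref{subsec:Analytic}.

\begin{theorem}
\label{th:Analytic}
Let $U\subset\mbR^d$ and $V\subset\mbR^m$ be compact, and let $H$ be
analytic near $U\times V$. There are $C,c>0$ such that every sample
matrix $A$ of $H$ satisfies
\[
s_k(A)\le C\exp(-ck^{1/d})\,s_1(A)\qquad\text{for all }k .
\]
In particular, $\sum_ks_k(A)$ is at most a constant times $s_1(A)$.
\end{theorem}

\begin{proof}[Proof of theorem \ref{th:Main}]
(\ref{it:QA})$\Rightarrow$(\ref{it:Rank}).
Combine proposition \ref{pr:Dichotomy} with lemma \ref{lm:LowRank}.

In the next three implications we use (\ref{it:Rank}) only for the
{\em difference kernel} of the model,
\begin{equation}
\label{eq:Difference}
\Delta\bigl((g,g'),(x,x',l)\bigr)=F_l(g,x)-F_l(g',x') .
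\end{equation}
It is of class $\mcC$ for each of the finitely many $l$, so it has
uniformly low rank. The difference of any two tables of the same size is
a sample matrix of $\Delta$.

\medskip

(\ref{it:Rank})$\Rightarrow$(\ref{it:PCA}).
Put $A=\Pi B$. Choose the row of $B$ nearest to the average row, and
subtract it from all rows. This gives a sample matrix $A'$ of $\Delta$
with $\Pi A'=A$ and $\|A'\|^2\le2\|A\|^2$. Hence for each $\delta$ there
is $k$, independent of the survey, such that
$t_k(A)^2\le2\delta^2\|A\|^2$.

Along the sequence $N+J\to\infty$. By (\ref{eq:Noise}) we may therefore
assume that $s_1(\Pi Y-A)\le\tau/2$. Let $p$ be the number of singular
values of $A$ exceeding $\tau/2$, and let $A_p$ be the truncation of $A$
to rank $p$. Then $\hat A$ has rank at most $p$, and
$s_1(\hat A-A_p)\le2\tau$. Thus
\[
\|\hat A-A\|^2\le16p\tau^2+2t_p(A)^2
\le64\sum_i\min\bigl(s_i(A)^2,\tau^2/4\bigr)
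\le16k\tau^2+128\delta^2\|A\|^2 .
\]
Divide by $\|A\|^2$, pass to the limit along the sequence, and let
$\delta\to0$.

\medskip

(\ref{it:Rank})$\Rightarrow$(\ref{it:JML}).
For a table $B'$, let $Z(B')$ be the log-likelihood ratio of $B'$ to the
true table $B$, minus its expectation. The entries of all tables are
bounded away from zero. By Hoeffding's inequality, $Z(B')-Z(B'')$ has
sub-Gaussian norm at most $C\|B'-B''\|$. By Pinsker's inequality, the
expected log-likelihood ratio is at most $-\frac12\|B'-B\|^2$. Therefore
\[
Z(\hat B)\ge\tfrac12\|\hat B-B\|^2 .
\]
If $r/2<\|\hat B-B\|\le r$, the supremum of $Z$ over the ball of radius
$r$ about $B$ thus exceeds $r^2/8$. By lemma \ref{lm:Tables}, the tables
have doubling constant $e^{C(N+J)}$. So (T2) bounds the probability of
this event by $2e^{-cr^2}$ whenever $r\ge C\sqrt{N+J}$. Summing over
dyadic values of $r$ gives (\ref{it:JML}).

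\medskip

(\ref{it:Rank})$\Rightarrow$(\ref{it:Known}).
Combine lemma \ref{lm:Hellinger} with (T1).

\medskip

(\ref{it:Known})$\Rightarrow$(\ref{it:Tail}).
By uniform divergence, we can cut the sequence into consecutive finite
blocks so that, on block $k$, $\rho(g,g')^2\ge2^k$ whenever
$|g-g'|\ge1/k$. Let $\hat g_k$ be the estimator (\ref{it:Known}) computed
from block $k$. Then $\msP_g(|\hat g_k-g|\ge1/k)\le C2^{-k}$, so
$\hat g_k\to g$ almost surely for every $g$. Let $\varphi$ be the limit
where it exists, and a fixed point of $Q$ elsewhere. It is tail
measurable.

\medskip

(\ref{it:Tail})$\Rightarrow$(\ref{it:Mixing}).
We have $G=\varphi$ almost surely, so proposition \ref{pr:Measurable}
applies.

\medskip

Each of (\ref{it:PCA}), (\ref{it:JML}), (\ref{it:Mixing}) implies
(\ref{it:QA}). Indeed, if $\mcC$ is not quasianalytic, lemmas
\ref{lm:Tree} and \ref{lm:Blocks} give counterexamples to all three.
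\end{proof}

\section{Auxiliary lemmas}
\label{sec:Lemmas}

The low-rank property is proved in three steps. Over a non-archimedean
field it becomes an exact bound on the number of generators of an ideal.
O-minimality carries that bound to real matrices of any fixed size.
Random sampling then removes the restriction on the size.

\subsection{Division of power series}

Let $u=(u_1,\dots,u_d)$. Fix a linear form $\lambda$ on $\mbN^d$ with
positive, rationally independent coefficients, and order exponents by the
value of $\lambda$. Each exponent has finitely many predecessors.

Let $y,z$ be further finite tuples of variables, called {\em parameters}.
Let $\Lambda$ be either the ring $\mbR[z][[y,u]]$ of formal series or the
ring $\mbR\{y,u\}$ of convergent series. We say that $f\in\Lambda$ has
{\em leading exponent} $\alpha$ if
\[
f|_{y=0}=au^\alpha+\text{terms with larger exponents of }u,
\qquad a\in\mbR\setminus\{0\}.
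\]
The next lemma combines the Grauert--Hironaka division (Grauert, 1972)
with a normalization used by Denef and van den Dries (1988). We include
the proof.

\begin{lemma}
\label{lm:Division}
Let $f_1,\dots,f_r\in\Lambda$, $r\ge0$, have leading exponents
$\alpha_1,\dots,\alpha_r$, and put $\Gamma=\bigcup_s(\alpha_s+\mbN^d)$.
Every $h\in\Lambda$ has a representation in $\Lambda$ of the form
\begin{equation}
\label{eq:Division}
h=\sum_{s=1}^rq_sf_s+\sum_{\alpha\in S}c_\alpha\,(u^\alpha+V_\alpha).
\end{equation}
Here $S$ is finite and disjoint from $\Gamma$, and the $c_\alpha$ do not
involve $u$. Every exponent of $u$ in any $V_\alpha$ is larger than all
elements of $S$.
\end{lemma}

\begin{proof}
Give $u^\alpha$ the weight $\lambda(\alpha)$, give $z$ the weight zero,
and give each variable in $y$ a weight exceeding $1$ and all
$\lambda(\alpha_s)$. After multiplication by constants,
$f_s=u^{\alpha_s}+f_s'$, where all terms of $f_s'$ have weight at least
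$\lambda(\alpha_s)+\varepsilon$ for some $\varepsilon>0$.

Write any series as $w=\sum_sQ_s(w)u^{\alpha_s}+Q_0(w)$, assigning each
monomial to the first $u^{\alpha_s}$ that divides it, or to $Q_0(w)$ if
there is none. The operator $Tw=\sum_sQ_s(w)f_s'$ raises weights by
$\varepsilon$. Hence $1+T$ is invertible on formal series. For convergent
series, use the norm
$\sum|\text{coefficient}|\,\eta^{\text{weight}}$. For small $\eta$, the
series $h$ has finite norm and $T$ has norm at most $1/2$, so $1+T$ is
again invertible. With $w=(1+T)^{-1}h$ we obtain
\[
h=\sum_sQ_s(w)f_s+Q_0(w),\qquad
Q_0(w)=\sum_{\alpha\notin\Gamma}c_\alpha u^\alpha .
\]

The rings $\mbR[z][[y]]$ and $\mbR\{y\}$ are Noetherian. So the ideal
$\mathfrak c$ generated by all $c_\alpha$ is generated by those with
$\alpha$ in a finite initial segment $S_0$. Put $S=S_0\setminus\Gamma$.
In the formal case, expressing the remaining coefficients through these
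generators gives (\ref{eq:Division}).

In the convergent case, let $\mathfrak n$ be the ideal generated by the
$u^\gamma$ with $\gamma\notin S_0$. The series
$\sum_{\gamma\notin S_0}c_\gamma u^\gamma$ belongs to
$\mathfrak c\mathfrak n+(u)^n$ for every $n$. By Krull's intersection
theorem it belongs to $\mathfrak c\mathfrak n$, which again gives
(\ref{eq:Division}).
\end{proof}

The sets $\Gamma$ correspond to monomial ideals, so they admit no
infinite strictly increasing chain. In proving a statement for $\Gamma$,
we may therefore assume it for all strictly larger sets. We call this
{\em induction on $\Gamma$}.

\subsection{Kernels over a valued field}

Let $\mbK\supset\mbR$ be a field, complete for a non-archimedean absolute
value that is trivial on $\mbR$. Put $\mcO=\{|a|\le1\}$ and
$\mfm=\{|a|<1\}$. Substituting elements of $\mcO$ for $z$ and elements of
$\mfm$ for $y$ defines a ring homomorphism
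$\mbR[z][[y,u]]\to\mcO[[u]]$. The image of a series is called a
{\em specialization} of it.

The ring $\mcO[[u]]$ need not be Noetherian, and even in a Noetherian
ring there is usually no common bound on the number of generators of
ideals. The next lemma gives such a bound for the ideals that we need.
Division over valuation rings was used to obtain uniform bounds for
polynomial ideals by Aschenbrenner (2004).

\begin{lemma}
\label{lm:Generators}
Let $f_1,\dots,f_r,h\in\mbR[z][[y,u]]$ be as in lemma
\ref{lm:Division}. There is $k$ such that every ideal
\[
I=\bigl(f_1^*,\dots,f_r^*,\ b_1h^{(1)},\dots,b_nh^{(n)}\bigr)
\subseteq\mcO[[u]]
\]
is generated by $k$ elements. Here $n$ is arbitrary, $b_j\in\mcO$, each
$f_s^*$ is a specialization of $f_s$, and each $h^{(j)}$ is a
specialization of $h$.
\end{lemma}

\begin{proof}
We use induction on $\Gamma$. Rename the parameters so that
$f_1,\dots,f_r,h$ have disjoint sets of them, and apply lemma
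\ref{lm:Division}. In the list of generators we may replace $h^{(j)}$ by
the corresponding specialization of
$\sum_{\alpha\in S}c_\alpha(u^\alpha+V_\alpha)$. Discard the generators
that become zero.

For $\alpha\in S$, introduce new parameters $y_\gamma,z_\gamma$ and put
\[
h_\alpha=u^\alpha+V_\alpha
+\sum_{\gamma\in S,\,\gamma<\alpha}y_\gamma(u^\gamma+V_\gamma)
+\sum_{\gamma\in S,\,\gamma>\alpha}z_\gamma(u^\gamma+V_\gamma).
\]
This series has leading exponent $\alpha\notin\Gamma$. By induction, the
lemma holds with some bound $k_\alpha$ for the list
$f_1,\dots,f_r,h_\alpha$ and the series $h_\alpha$.

For each $j$, choose the least $\alpha\in S$ at which the specialized
value $|c_\alpha|$ is maximal. Then $c_\gamma/c_\alpha$ lies in $\mfm$
for $\gamma<\alpha$, and in $\mcO$ for $\gamma>\alpha$. Hence generator
$j$ equals $w_jh_\alpha^{(j)}$, where $w_j\in\mcO$ and $h_\alpha^{(j)}$
is a specialization of $h_\alpha$.

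Group the indices $j$ by $\alpha$. In a nonempty group, choose $j_0$ with
the largest $|w_j|$. The ideal generated by this group together with
$f^*=(f_1^*,\dots,f_r^*)$ equals
\[
(f^*)+w_{j_0}\cdot
\Bigl(f^*,\ h_\alpha^{(j_0)},\
\bigl((w_j/w_{j_0})\,h_\alpha^{(j)}\bigr)_j\Bigr).
\]
The last ideal has $k_\alpha$ generators. So we can take
$k=r+\sum_{\alpha\in S}k_\alpha$.
\end{proof}

\begin{lemma}
\label{lm:Residue}
For every formal series $h\in\mbR[[u,v]]$ there is $k$ with the following
property. Let $u_i,v_j$ be finitely many points with coordinates in
$\mfm$, and let $a_i,b_j\in\mbK$. If all entries
$A_{ij}=a_ib_jh(u_i,v_j)$ lie in $\mcO$, then the reduction of $A$ modulo
$\mfm$ has rank at most $k$.
\end{lemma}

\begin{proof}
By moving a common factor from the $b_j$ to the $a_i$, assume that
$b_j\in\mcO$. Apply lemma \ref{lm:Generators} with $r=0$ and $y=v$. It
gives generators $p_1,\dots,p_k$ of the ideal generated by the series
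$b_jh(u,v_j)$. Write $b_jh(u,v_j)=\sum_sq_{js}(u)p_s(u)$.

Each $p_s$ is a combination of the series $b_jh(u,v_j)$. Hence
$a_ip_s(u_i)$ is an $\mcO$-linear combination of entries of $A$, and it
lies in $\mcO$. Since $q_{js}(u_i)\equiv q_{js}(0)$ modulo $\mfm$, we get
\[
A_{ij}\equiv\sum_{s=1}^ka_ip_s(u_i)\cdot q_{js}(0)\pmod{\mfm}.
\qedhere
\]
\end{proof}

\subsection{Quasianalyticity implies uniformly low rank}

\begin{lemma}
\label{lm:LowRank}
Let $U,V$ be compact. Suppose that $H$ is $C^\infty$ near $U\times V$ and
locally definable in a polynomially bounded o-minimal structure. Then $H$
has uniformly low rank on $U\times V$.
\end{lemma}

\begin{proof}
The definable germs at $t=0+$ form a field. Give a germ asymptotic to
$at^\lambda$ the absolute value $e^{-\lambda}$, and let $\mbK$ be the
completion of this field. A germ lies in $\mcO$ exactly when it is
bounded. Its reduction modulo $\mfm$ is then its limit at $0+$.

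Fix a point of $U\times V$ and take it as the origin. Let $h$ be the
Taylor series of $H$ there, and let $k$ be given by lemma
\ref{lm:Residue}.

{\em Matrices of fixed size.} We claim that for every $n$ and
$\varepsilon>0$ there is a product neighborhood of the origin on which
all $n\times n$ sample matrices with $\|A\|=1$ satisfy
$t_k(A)^2\le\varepsilon$.

Suppose not. Then for every small $t>0$ there are $u_i,v_j,a_i,b_j$ with
\[
|u_i|\le t,\quad|v_j|\le t,\quad\|A\|=1,\quad t_k(A)^2>\varepsilon .
\]
These conditions are definable, so we can choose $u_i,v_j,a_i,b_j$ as
definable functions of $t$. The coordinates of $u_i,v_j$ then lie in
$\mfm$, and the entries of $A$ lie in $\mcO$.

At $(u_i(t),v_j(t))$, the function $H$ differs from its Taylor polynomial
of degree $\ell$ by $O(t^{\ell+1})$, for every $\ell$. Therefore the germ
$H(u_i,v_j)$ equals $h(u_i,v_j)$ in $\mbK$. By lemma \ref{lm:Residue},
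$\lim_{t\to0}A(t)$ has rank at most $k$. This contradicts
$t_k(A(t))^2>\varepsilon$ and proves the claim.

{\em Matrices of any size.} We use the sampling method of Frieze, Kannan
and Vempala (2004). Let $A$ be a sample matrix of any size on the same
neighborhood, with $\|A\|=1$. Draw $n$ rows independently, with
probabilities equal to their squared lengths, and rescale each to length
$n^{-1/2}$. The result is a sample matrix $A'$ with $\|A'\|=1$.

The matrix $A'^{\top}A'$ is an average of $n$ independent matrices of
norm $1$ and mean $A^\top A$. So
$\|A'^\top A'-A^\top A\|\le n^{-1/2}$ for some draw. Now $1-t_k(A)^2$ is
the maximum of $\operatorname{tr}(PA^\top A)$ over orthogonal projections
$P$ of rank at most $k$. Hence
\[
t_k(A)^2\le t_k(A')^2+\sqrt{k/n}.
\]
Sampling the columns of $A'$ in the same way produces an $n\times n$
matrix, to which the claim applies. Thus
$t_k(A)^2\le\varepsilon+2\sqrt{k/n}$. Since $k$ depends on neither $n$
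nor $\varepsilon$, we can make this at most $\delta^2$ for any given
$\delta$.

{\em The whole product.} For this $\delta$, finitely many of the
neighborhoods just obtained cover $U\times V$. Partition $U$ and $V$ into
finitely many pieces so small that each product of pieces lies in one of
them. Each block of a sample matrix is then within relative error
$\delta$ of a matrix of bounded rank. The same follows for the whole
matrix.
\end{proof}

\subsection{Analytic kernels}
\label{subsec:Analytic}

For convergent series, the induction of lemma \ref{lm:Generators} can be
carried out with Euclidean norms. Say that a matrix $A$ is
{\em controlled by} a number $w$ if $s_k(A)\le Ce^{-ck^{1/d}}w$ for all
$k$. A sum of a bounded number of matrices controlled by $w$ is
controlled by $w$, because
$s_{k+k'-1}(A+A')\le s_k(A)+s_{k'}(A')$.

\begin{lemma}
\label{lm:Control}
Let $f_1,\dots,f_r,h\in\mbR\{y,u\}$ be as in lemma \ref{lm:Division}.
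There are neighborhoods of the origin on which the following holds for
all points $u_i$, $y_j$, $y_s^*$, all real $a_i$, and all real vectors
$b$ with $\|b\|\le1$. The matrix $A_{ij}=a_ib_jh(y_j,u_i)$ is controlled
by
\[
\|A\|+\sum_{s=1}^r\phi_s,\qquad\text{where}\quad
\phi_s=\bigl\|\bigl(a_if_s(y_s^*,u_i)\bigr)_i\bigr\| .
\]
\end{lemma}

\begin{proof}
We use induction on $\Gamma$. Give the series disjoint sets of parameters
and apply lemma \ref{lm:Division}. Write
$\bar y_j=(y_j,y_1^*,\dots,y_r^*)$. Formula (\ref{eq:Division}) splits
$A$ as $A_1+\dots+A_r+A'$, where
\[
(A_s)_{ij}=a_if_s(y_s^*,u_i)\,q_s(\bar y_j,u_i)\,b_j .
\]
On a small neighborhood, $q_s$ is bounded and differs from its Taylor
polynomial of degree $\ell$ in $u$ by at most $C2^{-\ell}$. Thus
$\|A_s\|\le C\phi_s$, and $A_s$ is within $C2^{-\ell}\phi_s$ of a matrix
of rank at most $(\ell+1)^d$. So $A_s$ is controlled by $\phi_s$, and
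\begin{equation}
\label{eq:Remainder}
\|A'\|\le\|A\|+C\sum_s\phi_s .
\end{equation}
If $S$ is empty, then $A'=0$ and we are done.

Otherwise put
$h'(\zeta,\bar y,u)=\sum_{\alpha\in S}\zeta_\alpha
(u^\alpha+V_\alpha(\bar y,u))$. Then
\[
A'_{ij}=a_ib_jw_j\,h'(\zeta_j,\bar y_j,u_i),
\]
where $0\le w_j\le C$ and $\zeta_j$ lies on the unit sphere of $\mbR^S$.
Fix a point $\zeta_0$ of this sphere, and regard $(\zeta-\zeta_0,\bar y)$
as the parameters of $h'$. The leading exponent of $h'$ then belongs to
$S$, so it is outside $\Gamma$. By induction, the lemma holds near
$\zeta_0$ for the list $f_1,\dots,f_r,h'$ and the series $h'$.

Cover the sphere by finitely many such neighborhoods, and shrink the
neighborhoods in the other variables to suit all of them. Group the
columns of $A'$ by the neighborhood containing $\zeta_j$. Let $A''\ne0$
be one group, and let $W\le C$ be the norm of the vector $(b_jw_j)$ over
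this group.

Apply the induction hypothesis to $A''/W$. For the parameters of the new
member $h'$ of the list, choose the pair $(\zeta_j,\bar y_j)$ from the
group that minimizes $\|(a_ih'(\zeta_j,\bar y_j,u_i))_i\|$. This minimum
is $\phi_{r+1}$, and it satisfies $W\phi_{r+1}\le\|A''\|$. Consequently
$A''$ is controlled by $2\|A''\|+W\sum_{s\le r}\phi_s$. Adding the groups
and using (\ref{eq:Remainder}) completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:Analytic}]
Apply lemma \ref{lm:Control} with $r=0$ at every point of $U\times V$.
The condition $\|b\|\le1$ is met by moving a common factor to the $a_i$.
A finite partition into blocks, as in lemma \ref{lm:LowRank}, shows that
every sample matrix $A$ is controlled by $\|A\|$. In particular, $H$ has
uniformly low rank. By (\ref{eq:Stable}) we may replace $\|A\|$ with
$s_1(A)$.
\end{proof}

\subsection{Covering numbers}

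In this subsection we fix a model whose difference kernel
(\ref{eq:Difference}) has uniformly low rank.

\begin{lemma}
\label{lm:Tables}
The tables of all surveys with $N$ individuals and $J$ items have
doubling constant at most $e^{C(N+J)}$ in the Frobenius norm.
\end{lemma}

\begin{proof}
Consider the ball of radius $r$ about a table $B$. There is a constant
$k$ such that, for every table $B'$ in this ball, $(B'-B)/r$ is within
$1/10$ of a matrix $\sum_{s\le k}p_sq_s^\top$ with
$\|p_s\|,\|q_s\|\le1$. Replace $p_s,q_s$ by points of
$1/(20k)$-nets of the unit balls of $\mbR^N$ and $\mbR^{JL}$. This adds
an error of at most $1/10$ and leaves $e^{C(N+J)}$ possible matrices. Two
tables that give the same matrix are within $2r/5$ of each other.
\end{proof}

To deal with zero probabilities we need one more inequality. In the
terminology of Langberg and Schulman (2010), it bounds the total
sensitivity.

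\begin{lemma}
\label{lm:SumMax}
Every sample matrix $A$ of $\Delta$ satisfies
\[
\sum_j\max_iA_{ij}^2\le C\max_i\sum_jA_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Delete zero columns. Let $e_j=\max_i|A_{ij}|$ be attained in row $i(j)$,
and put $\eta=\max_i\sum_jA_{ij}^2\big/\sum_je_j^2$. Fix an integer
$n>4R$, with $R$ from (\ref{eq:Stable}).

Draw $j_1,\dots,j_n$ independently, with probabilities proportional to
$e_j^2$. The matrix $M_{st}=A_{i(j_s),j_t}/e_{j_t}$ is a sample matrix
with diagonal entries $\pm1$, and $\Expec M_{st}^2\le\eta$ for $s\ne t$.
If $\eta\le n^{-2}$, then for some draw its off-diagonal part has norm at
most $1$. This gives $s_1(M)\le2$ and $\|M\|^2\ge n$, contrary to
(\ref{eq:Stable}). Hence $\eta>n^{-2}$.
\end{proof}

\begin{lemma}
\label{lm:Hellinger}
The doubling constant of $(Q,\rho)$ is bounded uniformly over all finite
lists of items.
\end{lemma}

\begin{proof}
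Let $Q'$ be the closed ball of radius $r$ about $g_0$. Index the pairs
$(j,l)$ by $a$, and put
\[
e_a=\max_{g\in Q'}|\beta_a(g)-\beta_a(g_0)|,\qquad
w_a=e_a+\beta_a(g_0),\qquad
\|v\|_w^2=\sum_a\frac{v_a^2}{w_a}.
\]
Indices with $w_a=0$ play no role and are omitted. On $Q'$ we have
$\beta_a\le w_a$, and therefore $\|\beta(g)-\beta(g_0)\|_w\le2r$.

Any finite set of the vectors
\begin{equation}
\label{eq:Rows}
\bigl((\beta_a(g)-\beta_a(g_0))/\sqrt{w_a}\bigr)_a,\qquad g\in Q',
\end{equation}
forms the rows of a sample matrix of $\Delta$. Applying lemma
\ref{lm:SumMax} to rows that attain the maxima $e_a$ gives
$\sum_ae_a^2/w_a\le Cr^2$.

Let $g,g'\in Q'$. If $e_a\le\beta_a(g_0)/2$, then $\beta_a\ge w_a/3$ on
$Q'$. Such an index contributes at most
$(\beta_a(g)-\beta_a(g'))^2/w_a$ to $\rho(g,g')^2$. Every other index
contributes at most $|\beta_a(g)-\beta_a(g')|$ and has $w_a\le3e_a$. The
sum of $w_a$ over these other indices is thus at most $Cr^2$. By the
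Cauchy--Schwarz inequality,
\[
\rho(g,g')^2\le\|\beta(g)-\beta(g')\|_w^2+Cr\|\beta(g)-\beta(g')\|_w
\le Cr\|\beta(g)-\beta(g')\|_w .
\]

Now take $n$ points of $Q'$ at mutual $\rho$-distances greater than
$r/2$. Their vectors (\ref{eq:Rows}) have length at most $2r$ and mutual
distances at least $c_0r$, for a constant $c_0>0$. Apply uniform low rank
with $\delta=c_0/12$. At least half of the vectors are then within
$c_0r/4$ of a subspace of bounded dimension. Their projections on it lie
in a ball of radius $2r$ and are $c_0r/2$-separated. This bounds $n$. A
maximal such set of points gives the required covering.
\end{proof}

\subsection{Classes that are not quasianalytic}

Let $\psi\in\mcC$ be the function of proposition \ref{pr:Dichotomy}. For
$Q\subseteq[0,1]$ and $x=(a,b)\in\Xi=[0,1]^2$, put
\begin{equation}
\label{eq:Flat}
F_1=\tfrac12+\theta_x(g),\qquad F_2=\tfrac12-\theta_x(g),\qquad
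\theta_x(g)=\kappa\,\psi(g-a)\,\psi(b-g).
\end{equation}
Choose $\kappa>0$ so that $\theta_x(g)\le1/4$ for all $g\in[0,1]$ and
$x\in\Xi$. This is a positive $\mcC$-model, and $\theta_x(g)>0$ exactly
when $a<g<b$.

The first construction adapts the second moment argument for a path hidden
in a tree (Arias-Castro, Cand\`es, Helgason and Zeitouni, 2008; Lev,
Peled and Peres, 2015).

\begin{lemma}
\label{lm:Tree}
For a suitable compact $Q$, the model (\ref{eq:Flat}) has a separating
sequence and a mixing distribution $\mu$ such that $\hat\mu_n$ does not
converge to $\mu$. In this model, no estimator of the table has mean
squared error $O(N+J)$ uniformly over surveys.
\end{lemma}

\begin{proof}
We construct closed intervals level by level, starting from $[0,1]$ at
level $0$. Inside each interval of level $k$, choose $10^4$ disjoint open
intervals $x=(a,b)$ of equal length. For each of them put
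$\theta_x^*=\max\theta_x$, and choose a nondegenerate closed interval on
which $\theta_x\ge\theta_x^*/2$. These are the intervals of level $k+1$.
Include the item $x$ in the sequence $m_x$ times, where
$1\le m_x(\theta_x^*)^2\le2$.

Let $Q$ consist of the points that lie in an interval of every level. Let
$\mu$ give equal mass to all intervals of the same level. Two distinct
points of $Q$ lie in different intervals at all large levels. Each such
level contributes at least $1/4$ to
$\sum_j(\theta_{x_j}(g)-\theta_{x_j}(g'))^2$. Hence the sequence is
separating.

Let $\msP^\circ$ be the law of independent fair outcomes. For an interval
$I$ of level $1$, let $\mu_I$ be $\mu$ conditioned on $I$, and let
$\msP_I$ be the corresponding mixture. On $\mcF^n$, the density of
$\msP_I$ with respect to $\msP^\circ$ has second moment
\[
\iint\prod_{j\le n}\bigl(1+4\theta_{x_j}(g)\theta_{x_j}(g')\bigr)
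\,\mu_I(dg)\,\mu_I(dg')
\le\iint e^{8\ell(g,g')}\,\mu_I(dg)\,\mu_I(dg').
\]
Here $\ell(g,g')$ is the number of positive levels at which $g$ and $g'$
share an interval. The event $\ell\ge k$ has probability $10^{-4(k-1)}$,
and $e^8<10^4$. So the last integral is finite, and $\msP_I$ has a
density $Z_I$ with respect to $\msP^\circ$.

This density depends only on the items attached to $I$ and its
descendants. For two different intervals $I,I'$ of level $1$, the
variables $Z_I,Z_{I'}$ are therefore independent under $\msP^\circ$. They
are simultaneously positive with positive probability, so $\msP_I$ and
$\msP_{I'}$ are not orthogonal. Thus $G$ is not almost surely a function
of the outcomes. Proposition \ref{pr:Measurable} gives the first
assertion.

Suppose that some estimator of the table has mean squared error at most
$C(N+J)$. Use the first $n$ items and $n$ traits drawn independently from
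$\mu$. The posterior mean minimizes the mean squared error, and the rows
are independent. Writing $\beta^n(g)$ for the row of the trait $g$, we
get
\[
\Expec\bigl\|\Expec(\beta^n(G)\mid\mcF^n)-\beta^n(G)\bigr\|^2\le2C .
\]
Choose $\tilde g_n\in Q$ with $\beta^n(\tilde g_n)$ nearest to this
conditional expectation. Then
$\Expec\|\beta^n(\tilde g_n)-\beta^n(G)\|^2\le8C$. By uniform divergence,
$\tilde g_n\to G$ in probability. So $G$ is almost surely a function of
the outcomes, which is a contradiction.
\end{proof}

\begin{lemma}
\label{lm:Blocks}
The model (\ref{eq:Flat}) with $Q=[0,1]$ violates property
(\ref{it:PCA}).
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $K$ equal intervals. Use each of them $n$ times as an
item, and place $n$ individuals at each midpoint. Put
$\theta=\kappa\psi(1/(2K))^2$ and $n=\lceil\sqrt K/\theta^2\rceil$. Then
$N=J=Kn$, and $\Pi B$ has $K-1$ nonzero singular values, all equal to
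$\sqrt2\,\theta n$. As $K\to\infty$,
\[
\frac{\|\Pi B\|^2}{N+J}\sim\sqrt K,\qquad
\frac{s_1(\Pi B)^2}{N+J}\sim\frac1{\sqrt K}.
\]
By (\ref{eq:Noise}), $\hat A=0$ with probability tending to $1$.
\end{proof}

\section{Discussion}

\subsection{The cost of not knowing the items}

Consider a positive quasianalytic model and a survey with $N\ge J$.
Property (\ref{it:JML}) says that the squared error of an average
individual's fitted profile, {\em summed over all $J$ items}, is bounded
by a constant. This is the order that (\ref{it:Known}) gives for known
items. Along a separating sequence, the distance between the profiles of
two different traits tends to infinity. So the average error is
eventually negligible in comparison, however slow the divergence.

This statement concerns response probabilities. The traits and item
parameters themselves need not be identifiable; see Cui and Xu (2026) for
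a recent study of that question with an unknown mixing distribution.

\subsection{Orthogonality in aggregate and the tail $\sigma$-algebra}

Kovtun, Yashin and Akushevich (2005, section 6) obtain disjoint sets
carrying the measures $\msP_g$ for almost all $g$. They ask whether such
sets exist for all $g$. They also ask whether the homomorphism
$A\mapsto\{g:\msP_g(A)=1\}$ maps the tail $\sigma$-algebra onto all Borel
subsets of $Q$.

Property (\ref{it:Tail}) gives positive answers for separating sequences
in every quasianalytic model. These include the LLS models with a bounded
number of categories. The required sets are $\{\varphi=g\}$, and a Borel
set $Q'\subseteq Q$ is the image of $\{\varphi\in Q'\}$. Lemma
\ref{lm:Tree} shows that even $C^\infty$ smoothness on compact sets
cannot replace quasianalyticity.

\subsection{Limitations}

The constants come from Noetherian induction and compactness, and we have
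no explicit bound on them. For quasianalytic kernels that are not
analytic, we have no rate in place of theorem \ref{th:Analytic}.

Property (\ref{it:JML}) is proved for positive models and complete tables
only. Zero probabilities and arbitrary patterns of missing responses lead
to weights that are not of the form $a_ib_j$. Our argument does not cover
such weights, and we do not know whether the bound $O(N+J)$ remains true
for them.

\end{document}
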